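# Second-order accuracy and the exact total variation error of splitting integrators for confined Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric splitting integrators, such as [OBA$_c$BO] and [BA$_c$OA$_c$B], for underdamped Langevin dynamics with elastic reflection. The domain is bounded, connected and smooth, but need not be convex. The potential is smooth, the increments are Gaussian, and collisions within a drift substep are resolved exactly. From any interior starting point we prove that the weak error is $O(h^2)$, uniformly over times $T\ge T_0>0$ and in the ergodic limit. This holds for $C^1$ observables which, with their gradients, grow at most polynomially, and for all bounded measurable functions of position. No regularity of solutions of the Kolmogorov equation is assumed. For the joint law of position and momentum the total variation error is $O(h^{5/3})$, and we compute its leading coefficient. For the invariant measure this coefficient is positive unless the normal force vanishes on the whole boundary.

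## 1. Introduction

Elastic reflection lets a Langevin sampler respect inequality constraints without a stiff penalty, and it preserves the Gibbs measure. This paper determines how accurate the usual splitting integrators remain when reflection is built into them.

Let $G\subset\mathbb R^d$ have outward unit normal $n(q)$, and put $R_qp=p-2(p\cdot n(q))n(q)$. For a potential $U$ and constants $\gamma,\beta>0$, the confined Langevin dynamics $Z=(Q,P)$ solves
$$
\begin{aligned}
&dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sqrt{2\gamma/\beta}\,dW,\\
&P(t)=R_{Q(t)}P(t^-)\quad\text{when }Q(t)\in\partial G .
\end{aligned}\tag{ECLD}
$$
Its Gibbs density is $\rho_\infty\propto e^{-\beta(U(q)+|p|^2/2)}$ on $G\times\mathbb R^d$. We approximate $\mathbb E\varphi(Z(T))$ and $\bar\varphi=\int\varphi\rho_\infty$.

### 1.1 Motivation and related work

**Integrators.** Without a boundary, symmetric splittings have second-order bias [13]. With reflection, Bossy, Jabir and Maftei [3] proved weak order one for a symmetrized Euler scheme in a half-space.

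The closest work is that of Leimkuhler, Sharma and Tretyakov [14], who introduced the schemes studied here. Their Theorems 3.1 and 3.2 give errors $O(h)$ and $O(h+e^{-\lambda T})$ for an Euler-type scheme. They assume bounds on two position derivatives and four momentum derivatives of the backward Kolmogorov solution. They also found numerically that symmetric splittings have order two, and explained this by the observation that a collision occurs, on average, at the middle of a step. Their one-step lemma justifying this is for a half-space. It assumes three position and six momentum derivatives, together with a density for the chain. Curved domains were left open.

**Regularity.** Such hypotheses cannot be expected in general. Ros-Oton and Weidner [16] proved that solutions with specular reflection have kinetic Hölder regularity $C^{4,1}$. They also showed that solutions can fail to be $C^5$ in momentum, or $C^{1,2/3+\epsilon}$ in position, at the grazing set.

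**Ergodicity.** Exponential convergence of the continuous dynamics is studied in [5, 8]. Without a boundary, minorization uniform in the step size is proved in [9, 13].

### 1.2 Contributions and overview

For smooth $U$ and a smooth bounded connected domain, we prove the following bounds for every symmetric [A$_c$, B, O] splitting with Gaussian increments. They hold from an interior point uniformly in $T\ge T_0$, and for the invariant measure.

| Observable | Error |
|---|---|
| $C^1$ in $(q,p)$, with polynomial bounds | $O(h^2)$ |
| bounded measurable in $q$ | $O(h^2)$ |
| bounded measurable in $(q,p)$ | $O(h^{5/3})$, sharp in general |

The exponent $5/3$ comes from a boundary layer. Collisions leave an oscillation of amplitude $h$ in the density, and the noise needs time $h^{2/3}$ to erase it.

The proof uses the Talay–Tubaro telescoping sum [18] in its forward form. Local errors are evaluated on the exact density and propagated by the numerical chain. We then need only integrable derivatives, which do exist. An identity valid for any number of collisions reduces the local error to a boundary term with mean zero over the step; this makes the mid-step observation of [14] quantitative. We estimate that term by Gaussian integration by parts, in the spirit of [1], localized before the next collision, in the spirit of [19].

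Section 2 collects background, Section 3 states the results, and Section 4 proves them. Appendix A establishes the regularity of the density.

## 2. Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** $G$ is a bounded connected open set with $C^\infty$ boundary, and $U\in C^\infty(\bar G)$.

We extend $U$ to a function in $C_c^\infty(\mathbb R^d)$.

**Notation.** Put $\Omega=G\times\mathbb R^d$, $z=(q,p)$, $\langle p\rangle=(1+|p|^2)^{1/2}$ and $\|\varphi\|_k=\sup|\varphi|/\langle p\rangle^k$. We write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$ and $\|\mu\|_{\rm TV}=\sup_{|\varphi|\le1}\langle\mu,\varphi\rangle$, identifying densities with measures.

On $\Sigma=\partial G\times\mathbb R^d$ let
$$w=\max(-p\cdot n(q),0),\qquad \Sigma^-=\{w>0\},\qquad [f](q,p)=f(q,p)-f(q,R_qp).$$
Integrals over $\Sigma$ use surface measure times $dp$. Let $\delta$ be the signed distance to $\partial G$, positive in $G$; it is smooth near $\partial G$. Constants $C,c>0$ may change from line to line and never depend on $h$.

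By [2] and Girsanov's theorem (see [14, Section 2]), (ECLD) started in $\Omega$ has a weak solution with finitely many collisions in bounded time. We denote any such solution by $Z$.

### 2.1 The forward Kolmogorov equation

The forward operator is $\mathsf L=\mathsf A+\mathsf B+\mathsf O$, where
$$\mathsf A=-p\cdot\nabla_q,\qquad \mathsf B=\nabla U\cdot\nabla_p,\qquad \mathsf Of=\gamma\nabla_p\cdot(pf+\beta^{-1}\nabla_pf).$$
Its formal adjoint is $\mathsf L^*$. A *word* is a product of these three operators. We call $f\in C^\infty(\Omega)$ *regular* if, for every $\ell$:

- **(R1)** each derivative of $f$ is a Schwartz function of $p$, locally uniformly in $q\in G$;
- **(R2)** $\nabla_p^jf$ for $j\le3$, $\nabla_qf$, $\nabla_q\nabla_pf$, and $Xf$ for words $X$ of length at most two, extend continuously to $\bar\Omega$ and are bounded by $C_\ell\langle p\rangle^{-\ell}$;
- **(R3)** $\int_\Omega\langle p\rangle^\ell|Xf|\le C_\ell$ for words of length three;
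- **(R4)** $[f]=[\mathsf Lf]=0$.

A family is *uniformly regular* if the constants $C_\ell$ are common to it. The density $\rho_\infty$ is regular, and $\mathsf L\rho_\infty=0$.

For regular $f$ define on $\Sigma$
$$\Gamma_f=2w\,\partial_nU\,(n\cdot\nabla_pf).$$
The function $f(q,\cdot)$ is invariant under $R_q$, and $\mathsf O$ commutes with orthogonal maps. Hence (R4) gives
$$[\mathsf Of]=0,\qquad w[\mathsf Bf]=-w[\mathsf Af]=\Gamma_f.\tag{2.1}$$
Moreover $n\cdot\nabla_pf=0$ when $p\cdot n=0$. So $\Gamma_f$ is Lipschitz in $q$ and $C^{1,1}$ in $p$, with
$$|\Gamma_f|\le C_\ell w^2\langle p\rangle^{-\ell},\qquad |\nabla_{\partial G}\Gamma_f|+|\nabla_p\Gamma_f|+|\nabla_p^2\Gamma_f|\le C_\ell\langle p\rangle^{-\ell}.\tag{2.2}$$

**Proposition 2.1.** *Let $Z(0)=z_0\in\Omega$, let $K\subset\Omega$ be a closed ball centred at $z_0$, and let $T_0>0$. Then $\rho(t)=\operatorname{Law}Z(t)$ equals $\sigma(t)+f(t)$, where:*

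1. *$\sigma(t)$ is a weakly continuous family of subprobability measures on $K$;*
2. *$\{\partial_t^jf(t):t\ge0\}$ is uniformly regular for each $j$;*
3. *$\partial_t\sigma=\mathsf L\sigma+S$ and $\partial_tf=\mathsf Lf-S$ for $t>0$, with $S$ smooth and supported in $[0,T_0/4]\times K$;*
4. *$\sigma(t)=0$ for $t\ge T_0/4$.*

The proof is in Appendix A. In particular, $\rho(T)$ is a regular density for each $T>0$.

### 2.2 The billiard flow

Let $\mathcal B_t$ be free flight with elastic reflection. We use the following standard facts [6, Chapter 6]. Almost every trajectory has finitely many collisions in bounded time, all transversal. The flow preserves $|p|$ and Lebesgue measure. If $\tau_i(z)$ are the collision times, then for Borel $F\ge0$
$$\int_\Omega\sum_{0<\tau_i<t}F(\tau_i,\mathcal B_{\tau_i+}z)\,dz=\int_0^t\!\int_{\Sigma}F(u,\cdot)\,w\,du.\tag{2.3}$$

## 3. Numerical methods

### 3.1 [A$_c$, B, O] splitting schemes

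The substeps of duration $\tau$ are
$$
\mathrm A_c:\ z\mapsto\mathcal B_\tau z,\qquad
\mathrm B:\ p\mapsto p-\tau\nabla U(q),\qquad
\mathrm O:\ p\mapsto e^{-\gamma\tau}p+\sqrt{(1-e^{-2\gamma\tau})/\beta}\;\xi .
$$
Each O substep uses a fresh standard Gaussian vector $\xi$, so it is the exact Ornstein–Uhlenbeck transition. The substep A$_c$ is the multiple-collision drift of [14].

To define A$_c$ everywhere, fix $q_*\in G$. If the flight runs into a tangential collision or infinitely many collisions, the substep returns $(q_*,p)$. This rule concerns a Lebesgue-null set, so a chain whose law has a density almost surely never uses it.

A *symmetric splitting scheme* is a finite palindromic sequence of substeps with durations $c_jh$. The numbers $c_j>0$ are fixed and sum to one for each of the three letters. This includes the six schemes of [14]:

[OBA$_c$BO], [BA$_c$OA$_c$B], [OA$_c$BA$_c$O], [BOA$_c$OB], [A$_c$BOBA$_c$], [A$_c$OBOA$_c$].

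We write $Z_m=(Q_m,P_m)$ for the chain and $\mathcal P$ for its transition operator.

Lay the substeps end to end on $[0,3]$, giving the $j$th length $c_j$, and call $s\in[0,3]$ a *stage*. Let $a(s)$ and $b(s)$ be the total lengths of the A$_c$ and B intervals in $[0,s]$. Symmetry gives $a(3-s)=1-a(s)$ and $b(3-s)=1-b(s)$. Therefore
$$\int_0^3(a-b)\,da=0.\tag{3.1}$$

Define a $1$-periodic function $\kappa$ by $\kappa(1-a(s))=a(s)-b(s)$ on the A$_c$ intervals. With $\xi\sim N(0,1)$, put
$$\omega(x)=\int_0^1|\mathbb E\kappa(\theta+x\xi)|\,d\theta,\qquad K_*=\int_0^\infty\omega(u^{3/2})\,du .$$
The function $\kappa$ is nonzero and has mean zero, so $0<K_*<\infty$. For the six schemes above it is a translate of one sawtooth, so they share the same $K_*$.

### 3.2 Error bounds

Fix a symmetric splitting scheme and an integer $k\ge1$. For a Borel function $\varphi$ on $\bar\Omega$, let $\varepsilon_h(\varphi)$ be any applicable entry of
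$$
\varepsilon_h(\varphi)=
\begin{cases}
h^2(\|\varphi\|_k+\|\nabla\varphi\|_k)&\text{(a) if }\varphi\in C^1(\bar\Omega),\\
h^2\|\varphi\|_0&\text{(b) if }\varphi\text{ depends only on }q,\\
h^{5/3}\|\varphi\|_k&\text{(c) always},\\
h^2\|\varphi\|_k&\text{(d) if }\partial_nU\equiv0\text{ on }\partial G.
\end{cases}
$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $Z_0=Z(0)=z_0\in\Omega$, and let $T_0>0$. There are $C,h_0>0$, independent of $\varphi$ and $T$, such that for $h\le h_0$ and $T=Nh\ge T_0$,*
$$|\mathbb E\varphi(Z_N)-\mathbb E\varphi(Z(T))|\le C\varepsilon_h(\varphi).$$

**Theorem 3.2.** *Let Assumption 2.1 hold. There are $C,\lambda,h_0>0$ such that for $h\le h_0$ the chain has a unique invariant law $\mu_h$, and $|\langle\mu_h,\varphi\rangle-\bar\varphi|\le C\varepsilon_h(\varphi)$. For every $Z_0=(q_0,p_0)\in\bar\Omega$ and every $N$,*
$$|\mathbb E\varphi(Z_N)-\bar\varphi|\le C\big(\varepsilon_h(\varphi)+\langle p_0\rangle^ke^{-\lambda Nh}\|\varphi\|_k\big).$$

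**Theorem 3.3.** *Let Assumption 2.1 hold, and for regular $f$ put*
$$\mathcal J(f)=2K_*\Big(\frac{3\beta}{2\gamma}\Big)^{1/3}\int_{\Sigma^-}|\partial_nU|\,|n\cdot\nabla_pf|\,w^{5/3}.$$
*For fixed $z_0\in\Omega$ and $T>0$, with $h=T/N$,*
$$\lim_{N\to\infty}h^{-5/3}\|\operatorname{Law}Z_N-\rho(T)\|_{\rm TV}=\mathcal J(\rho(T)).$$
*Moreover,*
$$\lim_{h\to0}h^{-5/3}\|\mu_h-\rho_\infty\|_{\rm TV}=\mathcal J(\rho_\infty).$$

On $\Sigma^-$ we have $n\cdot\nabla_p\rho_\infty=\beta w\rho_\infty$. Thus $\mathcal J(\rho_\infty)>0$ exactly when $\partial_nU\not\equiv0$. By approximation of Lipschitz functions, case (a) also gives second order in the Wasserstein distance $W_1$.

## 4. Proofs

### 4.1 Proof of Theorem 3.1

There are three ingredients. Lemmas 4.1–4.3 give ergodicity and smoothing for the chain, uniformly in $h$. Lemma 4.4 identifies the one-step error. Lemmas 4.5 and 4.6 estimate its boundary part. Throughout, $h$ is sufficiently small.

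The *free chain* $Z_m^0$, with operator $\mathcal P_0$, is the same scheme in $\mathbb R^{2d}$ without reflection. It is driven by the same noise.

Let $V=\langle p\rangle^\ell$ with $\ell\ge1$. Drift substeps preserve $V$. A B substep raises it by at most $Ch\langle p\rangle^{\ell-1}$, and $\mathsf O^*V\le-cV+C$. By Young's inequality,
$$\mathcal PV,\ \mathcal P_0V\le(1-ch)V+Ch.\tag{4.1}$$
We use the resulting moment bounds without further comment.

Collect the noise of the first $m$ steps in one vector $\xi$, and write
$$Z_m^0=\mathsf Fz+\mathsf M\xi+\mathsf N(z,\xi),$$
where the linear part is the free chain for $U=0$. With $t=mh$, set
$$\mathsf D=\operatorname{diag}(t^{3/2}I,t^{1/2}I),\qquad \mathsf C=\frac{2\gamma}\beta\begin{pmatrix}I/3&I/2\\ I/2&I\end{pmatrix}.$$

**Lemma 4.1.** *There are $m_*$ and $t_0\in(0,1]$ such that the following hold for $m\ge m_*$ and $t=mh\le t_0$.*

1. *$\mathsf Fz=(q+(t+O(t^2))p,\,(1+O(t))p)$. The covariance of $\mathsf D^{-1}\mathsf M\xi$ is $\mathsf C+O(t+1/m)$ and is at least $\mathsf C/2$.*
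2. *$|\mathsf D^{-1}\mathsf N|\le Ct^{1/2}$, and its derivatives of positive order in $(\mathsf D^{-1}z,\xi)$ are $O(t^2)$. All $z$-derivatives of the position and momentum parts of $\mathsf N$ are $O(t^2)$ and $O(t)$, respectively.*
3. *Write $\xi=(\zeta,\xi^\perp)$ in orthonormal coordinates, with $\zeta\in\mathbb R^{2d}$ the component orthogonal to $\ker\mathsf M$. Then $\zeta\mapsto\mathsf D^{-1}Z_m^0$ is a uniformly bi-Lipschitz diffeomorphism. If $\theta\in C_b^\infty$ and $\psi$ is Borel with polynomial growth, then*
$$
\big|\nabla_q^i\nabla_p^j\,\mathbb E[\theta(\xi)\psi(Z_m^0)]\big|
\le Ct^{-(3i+j)/2}\,\mathbb E\Big[|\psi(Z_m^0)|\langle\zeta\rangle^{i+j}\sum_{l\le i+j}|\nabla_\zeta^l\theta|\Big].\tag{4.2}
$$

*Proof.* Consider a Gaussian increment added during a step starting at time $u$. It enters the final momentum with factor $1+O(t)$ and the final position with factor $t-u+O(h+t^2)$. Summing variances proves 1.

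The positions at the B substeps satisfy
$$x_i=x_i^{\rm lin}-\sum_{j<i}c_{ij}\nabla U(x_j),\qquad \sum_j|c_{ij}|\le Ct^2.$$
The linear functions $x_i^{\rm lin}$ have gradient $O(t^{3/2})$ in $(\mathsf D^{-1}z,\xi)$ and $O(1)$ in $z$. For small $t_0$, induction on the order gives the same bounds for every derivative of $x_i$, in operator norm. The two parts of $\mathsf N$ are combinations of the $\nabla U(x_j)$ with total weights $O(t^2)$ and $O(t)$. This proves 2.

Thus $\zeta\mapsto y=\mathsf D^{-1}Z_m^0$ is a small Lipschitz perturbation of a uniformly invertible linear map. Its inverse has bounded derivatives of every positive order in $(\mathsf D^{-1}z,y)$. Condition on $\xi^\perp$ and change variables from $\zeta$ to $y$. The dependence on $z$ then lies only in $\theta$, the Gaussian density and the Jacobian. Differentiating these gives (4.2). ∎

In particular,
$$\|\nabla_q^i\nabla_p^j\mathcal P_0^m\varphi\|_k\le Ct^{-(3i+j)/2}\|\varphi\|_k,\qquad \|\nabla\mathcal P_0^m\varphi\|_k\le C\|\nabla\varphi\|_k.\tag{4.3}$$
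We may decrease $t_0$ when convenient.

We next give a criterion for avoiding collisions. Parametrize the free path by its accumulated flight time $u$. Its momentum is $p+Y(u)+O((u+h)\langle p\rangle)$. Here $Y(u)$ is linear in $\xi$, independent of $z$, constant on each drift substep, and has variance $O(u+h)$. Put
$$\mathcal E_m(\xi)=\int_0^{mh}\frac{|Y(u)|^2}{u+h}\,du .$$
This is a nonnegative quadratic form. Minkowski's inequality gives $\|\mathcal E_m\|_{L^\ell}\le C_\ell mh$. In particular, its trace and operator norm are $O(mh)$.

For $u\le mh$ we have $|\int_0^uY|\le Cu\,\mathcal E_m^{1/2}$. This follows from Cauchy–Schwarz when $u\ge h$, and from piecewise constancy when $u<h$.

Call $z\in\bar\Omega$ *$r$-safe* if $r\langle p\rangle\le c_1$ and
$$q+u(p+y)\in G\qquad\text{for all }0<u\le r^2,\ |y|\le r.$$
For small fixed $c_1,c_2>0$, the preceding bounds give
$$z\ \ r\text{-safe},\quad mh\le r^2,\quad \mathcal E_m\le c_2r^2\quad\Longrightarrow\quad Z_j=Z_j^0\ \text{ for }j\le m.\tag{4.4}$$

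**Lemma 4.2.** *The chain has a unique invariant law $\mu_h$, and*
$$\|\mathcal P^m\varphi-\langle\mu_h,\varphi\rangle\|_k\le Ce^{-\lambda mh}\|\varphi\|_k,$$
*with $C,\lambda>0$ independent of $h$.*

*Proof.* We use Harris' theorem in the following form [10]. Suppose a kernel satisfies $\mathcal KV\le\alpha V+C_0$ with $\alpha<1$. Suppose also that it dominates $\epsilon$ times a fixed probability measure on $\{V\le C_1\}$, where $C_1>2C_0/(1-\alpha)$. Then it has a unique invariant law and converges geometrically in the $(1+V)$-weighted supremum norm. The constants depend only on $\alpha,C_0,C_1,\epsilon$.

Take $\mathcal K=\mathcal P^{\lceil1/h\rceil}$ and $V=\langle p\rangle^k$. By (4.1), it suffices to prove a minorization on each set $\{|p|\le R\}$, uniformly in $h$.

*Leaving the wall.* Let $q$ be near $\partial G$. Put $e=\nabla\delta(q)$ and $M=8(R+1)$, and consider the convex cone $\mathcal C=\{y:y\cdot e\ge|y|/2\}$. During a time $t=mh$, shift the Gaussians so that an O substep of duration $\tau$ adds $\tau Me/t$ to the momentum. The shift has squared norm at most $CM^2/t$.

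Work under the shifted law, with $t$ and $h/t$ small. Collisions preserve $\langle P\rangle$. The noise raises it by at most a martingale of variance $O(t)$ plus nonnegative terms of total mean $O(t)$. So with probability close to one, $|P|\le R+M+2$ throughout. The path then stays within $O(t)$ of $q$, unless it is sent to $q_*$, and every collision adds a vector of $\mathcal C$ to the momentum. Consequently
$$Q_m-q\in t\big(p+\tfrac12Me+y\big)+\mathcal C,$$
where $|y|\le1$ with probability close to one.

It follows that $Q_m-q\in\mathcal C$ and $(Q_m-q)\cdot e\ge3Mt/8$. Hence $\delta(Q_m)\ge ct$. A path sent to $q_*$ ends that step within $O(h)$ of $q_*$.

Fix a small $t\le1/8$, up to rounding to the grid, and undo the shift by Cauchy–Schwarz. With probability at least $\frac14e^{-CM^2/t}$, the chain visits a fixed compact set $K_1\subset\Omega$ by time $t$. We enlarge $K_1$ to contain the starting points away from the wall.

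*Crossing the domain.* Let $B$ be a neighbourhood of $z_*=(q_*,0)$. We claim that $\mathcal P^m(z,B)\ge c$ for $z\in K_1$, $mh\in[1/2,2]$ and small $h$. Otherwise, take a sequence with $h\to0$ along which $z$ and $mh$ converge and these probabilities tend to zero. The free chains converge in path law to the Langevin diffusion in $\mathbb R^{2d}$, whose coefficients are Lipschitz. Since $G$ is connected, a smooth path in $G$ joins the limiting position and velocity to $z_*$. By the support theorem, the diffusion stays in $G$ and ends in the interior of $B$ with positive probability. This event is open, which is a contradiction.

*Spreading.* Points near $z_*$ are $r$-safe for a fixed $r$. Let $z,z'\in z_*+\mathsf DB_1$, with $B_1$ the unit ball. By Lemma 4.1, the equation $Z_m^0=z'$ has a solution $|\zeta|\le C$ for every $\xi^\perp$. For this solution, $\mathcal E_m(\xi)\le2\mathcal E_m(0,\xi^\perp)+Ct$. If $t\le1/8$ is small, (4.4) therefore applies for a set of $\xi^\perp$ of probability at least $1/2$. So $\mathcal P^m(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on a fixed ball about $z_*$.

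The strong Markov property combines the three steps into the required minorization. ∎

From now on we extend $\varphi$ to $\mathbb R^{2d}$ with comparable norms. The extension is $C^1$ in case (a) and independent of $p$ in case (b). Normalize $\|\varphi\|_k\le1$ and put
$$\psi_m=\mathcal P^m\varphi,\qquad 
\psi_m^0=\begin{cases}\mathcal P_0^m\varphi,&mh\le t_0,\\ \langle\mu_h,\varphi\rangle,&mh>t_0.\end{cases}$$

**Lemma 4.3.** *Let $m\ge m_*$ and $2m_*h\le r^2\le t_0$. There is $\psi^\sharp\in C^\infty(\mathbb R^{2d})$ such that, for all $i,j$,*
$$\|\nabla_q^i\nabla_p^j\psi^\sharp\|_k\le C_{ij}\,r^{-3i-j}e^{-\lambda mh},$$
*and, at every $r$-safe point,*
$$|\psi_m-\psi_m^0-\psi^\sharp|\le C(h/r^2)^3\langle p\rangle^ke^{-\lambda mh}.$$

*Proof.* Suppose first that $mh\le r^2$. Let $m_l=\lfloor2^{-l}m\rfloor$ for $0\le l\le J$, where $J$ is the last index with $m_J\ge m_*$. Choose a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
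$$\eta_l=\eta\big(\mathcal E_{m_l}/(c_2r^2)\big),\qquad\theta_0=\eta_0-1,\qquad\theta_l=\eta_l-\eta_{l-1}\quad(l\ge1).$$
The nonnegative forms $\mathcal E_{m_l}/r^2$ have bounded operator norm. So all derivatives of $\theta_l$ are uniformly bounded. For every $\ell$, the function $\theta_l$ and its derivatives vanish outside an event of probability at most $C_\ell(m_lh/r^2)^{4\ell}$.

Let $F_l$ be the value of $\varphi$ after $m_l$ free steps followed by $m-m_l$ reflected steps. For $l\ge1$, set $F_l=0$ if the free steps end outside $\bar\Omega$. Define
$$\psi^\sharp=\sum_{l=0}^J\mathbb E[\theta_lF_l].$$
Since $\mathcal E_m$ increases with $m$, (4.4) shows that at a safe point
$$\psi_m=\psi_m^0+\psi^\sharp+\mathbb E[(1-\eta_J)\varphi(Z_m)].$$
As $m_J\le2m_*$, the last term is $O((h/r^2)^3\langle p\rangle^k)$.

In the $l$th term of $\psi^\sharp$, condition on the noise after step $m_l$ and apply (4.2). Hölder's inequality bounds the derivative by
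$$C\langle p\rangle^k(m_lh)^{-(3i+j)/2}(m_lh/r^2)^\ell .$$
For $\ell>(3i+j)/2$, these bounds sum to at most $C\langle p\rangle^kr^{-3i-j}$.

If $mh>r^2$, put $m'=\lfloor r^2/h\rfloor$. Apply the first case, with $m'$ steps, to $\varphi'=\psi_{m-m'}-\langle\mu_h,\varphi\rangle$ extended by zero. Lemma 4.2 gives $\|\varphi'\|_k\le Ce^{-\lambda mh}$. Add $\mathcal P_0^{m'}\varphi'+\langle\mu_h,\varphi\rangle-\psi_m^0$ to the resulting smooth function, and use (4.3). ∎

We turn to the one-step error. For a Borel function $\psi$, let $\Psi_s(z)$ be its expected value at the end of a step, given the state $z$ at stage $s$. Define
$$I(f,\psi)=\int_0^3(a-b)\Big(\int_\Sigma\Gamma_f\Psi_s\Big)\,da(s).$$
Clearly $|I(f,\psi)|\le C\|\psi\|_k$. By (3.1), $I(f,\cdot)$ vanishes on constants. All estimates below are uniform over uniformly regular families of $f$.

**Lemma 4.4.** *For regular $f$,*
$$\langle f,\mathcal P\psi\rangle=\big\langle(1+h\mathsf L+\tfrac12h^2\mathsf L^2)f,\psi\big\rangle+h^2I(f,\psi)+O(h^3\|\psi\|_k).$$

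*Proof.* Let $X(s)\in\{\mathsf A,\mathsf B,\mathsf O\}$ be the operator active at stage $s$. Put
$$f_1(s)=\int_0^sX(u)f\,du,\qquad f_2(s)=\int_0^sX(u)f_1(u)\,du,\qquad F(s)=f+hf_1(s)+h^2f_2(s).$$
Then $\partial_sF-hXF=-h^3Xf_2$ and $f_1(3)=\mathsf Lf$. Since $X(3-s)=X(s)$, the integrals of $X(s)X(u)$ over $u<s$ and over $u>s$ agree. Hence $f_2(3)=\frac12\mathsf L^2f$.

On a B or O interval, apply Duhamel's formula for each fixed $q$; this is justified by (R1). The increment of $\langle F(s),\Psi_s\rangle$ is $-h^3\int\langle Xf_2,\Psi_s\rangle\,ds$.

On an A$_c$ interval, $\Psi_s$ is constant along almost every trajectory. Along such a trajectory, $F$ has derivative $-h^3\mathsf Af_2$ between collisions. At a collision it jumps by $[F]$, evaluated at the outgoing state. Integrate over trajectories, use (2.3), and sum over all intervals:
$$\langle F(3),\psi\rangle-\langle f,\mathcal P\psi\rangle=-h^3\int_0^3\langle Xf_2,\Psi_s\rangle\,ds+h\int_0^3\!\int_\Sigma w[F(s)]\Psi_s\,da(s).$$
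The first term is $O(h^3\|\psi\|_k)$ by (R3). By (R4) and (2.1),
$$w[F]=h(b-a)\Gamma_f+h^2w[f_2].$$
The contribution of $[f_2]$ is $O(h^3\|\psi\|_k)$ by (R2). ∎

**Lemma 4.5.** *If $mh>t_0$, then $|I(f,\psi_m)|\le Che^{-\lambda mh}$. If $m\ge m_*$ and $mh\le t_0$, then*
$$I(f,\psi_m)=\int_0^3(a-b)\,\Phi_m(h(1-a))\,da+O\big(h+h^{3/2}\|\nabla_q\psi_m^0\|_k+h\|\nabla_p\psi_m^0\|_k\big),\tag{4.5}$$
*where $\Phi_m(\vartheta)=\int_\Sigma\Gamma_f(q,p)\,\psi_m^0(q+\vartheta p,p)$.*

*Proof.* Write $\Gamma=\Gamma_f$. Fix a stage $s$ in an A$_c$ interval, and let $\vartheta=h(1-a(s))$ be the remaining flight time. Start from $(q,p)\in\Sigma^-$.

Let $(Q^0,P^0)$ be the result of finishing the step without reflection. Let $p'$ be the result of applying only the remaining O substeps to $p$. Denote by $\Xi$ the norm of the remaining noise. All intermediate momenta, and $p'$, lie within $C(h\langle p\rangle+h^{1/2}\Xi)$ of $p$. Also
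$$|Q^0-q-\vartheta p'|\le Ch(h\langle p\rangle+h^{1/2}\Xi),\qquad|P^0-p'|\le Ch.\tag{4.6}$$

We first move two operations onto $\Gamma$. By (2.2), $e^{\tau\mathsf O}\Gamma-\Gamma$ is $O(\tau)$ in weighted $L^1$. So, for any Borel $\psi$ on $\mathbb R^{2d}$,
$$\int_\Sigma\Gamma\,\mathbb E\psi(q+\vartheta p',p')=\int_\Sigma\Gamma\,\psi(q+\vartheta p,p)+O(h\|\psi\|_k).\tag{4.7}$$
For fixed $p$, let $\chi_\tau$ be the flow on $\partial G$ of the tangent field $p-(p\cdot n)n$. Substituting $\chi_{-\vartheta}(q)$ for $q$ changes the density $\Gamma$ by $O(h)$ in weighted $L^1$, again by (2.2). With $q_\vartheta=\chi_{-\vartheta}(q)+\vartheta p$, we get
$$\int_\Sigma\Gamma\,\psi(q+\vartheta p,p)=\int_\Sigma\Gamma\,\psi(q_\vartheta,p)+O(h\|\psi\|_k),\qquad|q_\vartheta-q|\le hw+Ch^2|p|^2.\tag{4.8}$$

Call a configuration *good* if $w\ge h^{1/3}\langle p\rangle^2$ and $\Xi\le h^{-1/12}$. By the factor $w^2$ in (2.2) and Gaussian tails, the other configurations contribute $O(h\|\psi\|_k)$ to each integral under consideration.

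For a good configuration put $r=c_0w/\langle p\rangle^2$, with $c_0$ small and fixed. Then $c_0h^{1/3}\le r\le c_0/\langle p\rangle$ and $\langle p\rangle\le h^{-1/3}$. Every $(\tilde q,\tilde p)\in\bar\Omega$ within distance $r$ of $(q,p)$ is $r$-safe. Indeed, for $|y|\le r$ and $0<u\le r^2$, Taylor's formula gives
$$\delta(\tilde q+u(\tilde p+y))\ge u\big(w-Cr\langle p\rangle-Cu\langle p\rangle^2\big)>0 .$$

The perturbations introduced above are $O(h^{5/12})$, which is much smaller than $r$. So the rest of the step has no collision. The safety of $(q,p)$ and of $(\chi_{-\vartheta}(q),p)$ shows that the four points
$$(Q^0,P^0),\quad(q+\vartheta p',p');\qquad(q_\vartheta,p),\quad(q,p)$$
lie in $\bar\Omega$. Hence all four are $r$-safe. Within each pair, positions differ by at most $2hw$ and momenta by at most $Ch$.

Take $\psi=\psi_m-\psi_m^0$, extended by zero outside $\bar\Omega$. Then $\|\psi\|_k\le Ce^{-\lambda mh}$. By Lemma 4.3, its values within each pair differ by at most
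$$C\big(hwr^{-3}+hr^{-1}+h\big)\langle p\rangle^ke^{-\lambda mh}\le Chw^{-2}\langle p\rangle^{k+6}e^{-\lambda mh}.$$
This is integrable against $|\Gamma|$. Combining it with (4.7) and (4.8) gives
$$\int_\Sigma\Gamma\Psi_s=\int_\Sigma\Gamma\psi+O(he^{-\lambda mh}).$$
The first term does not depend on $s$. So (3.1) yields $I(f,\psi_m-\psi_m^0)=O(he^{-\lambda mh})$.

If $mh>t_0$, then $\psi_m^0$ is constant and we are done. Otherwise, in $I(f,\psi_m^0)$ replace the end state by $(Q^0,P^0)$. This costs $O(h)$, because the two agree on good configurations. Now (4.6) and (4.7) give (4.5). ∎

We have $|\Phi_m'|\le C\|\nabla_q\psi_m^0\|_k$. Thus (3.1), (4.3) and (4.5) imply
$$|I(f,\psi_m)|\le Ch(1+\|\nabla\psi_m^0\|_k)\le Ch(mh)^{-3/2},\qquad m_*\le m\le t_0/h.\tag{4.9}$$
For functions of position there is a further cancellation between different steps.

**Lemma 4.6.** *If $\varphi=\varphi(q)$ and $|\varphi|\le1$, then $\big|\sum_{m_*\le m\le t_0/h}I(f,\psi_m)\big|\le C$.*

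*Proof.* Write $\Gamma=\Gamma_f$ and $\Phi_*(u)=\int_\Sigma\Gamma\,\varphi(q+up)$. Rescaling $p$ shows that
$$\Phi_*'(u)=-u^{-1}\int_\Sigma\nabla_p\cdot(p\Gamma)\,\varphi(q+up).\tag{4.10}$$
By (2.2) we may differentiate once more, so $|\Phi_*|\le C$ and $|\Phi_*''(u)|\le Cu^{-2}$.

Let $t=mh$, $0\le\vartheta\le h$ and $u=t+\vartheta$. Fix $q$ and the noise. Write the final position of the free chain started from $(q+\vartheta p,p)$ as $q+u(p+e(p,\vartheta))$. Then
$$ue=O(t^2)p+(\mathsf M\xi)_q+\mathsf N_q(q+\vartheta p,p,\xi),$$
where the subscript denotes the position part and the coefficient of $p$ is a constant. Lemma 4.1 gives
$$|e|+t|\partial_\vartheta e|\le Ct^{1/2}(\langle p\rangle+|\zeta|),\qquad|\nabla_pe|+|\nabla_p^2e|\le Ct,\qquad|\partial_\vartheta\nabla_pe|\le C\langle p\rangle .$$

For small $t_0$, the map $p\mapsto p+e$ is a diffeomorphism. It transports $\Gamma$ to the density $\tilde\Gamma$ given by
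$$\tilde\Gamma(q,p+e)=\Gamma(q,p)/\det(I+\nabla_pe).$$
Differentiating this identity and using (2.2), we obtain
$$\mathbb E\|\partial_\vartheta\tilde\Gamma\|_{L^1}\le Ct^{-1/2},\qquad\mathbb E\|\nabla_p\cdot(p(\tilde\Gamma-\Gamma))\|_{L^1}\le Ct^{1/2}.$$
Now $\Phi_m(\vartheta)=\mathbb E\int_\Sigma\tilde\Gamma\,\varphi(q+up)$. Differentiating as in (4.10) gives $\Phi_m'(\vartheta)=\Phi_*'(t+\vartheta)+O(t^{-1/2})$. Therefore
$$\Phi_m(\vartheta)-\Phi_m(0)=\frac\vartheta h\big(\Phi_*(t+h)-\Phi_*(t)\big)+O(m^{-2}+ht^{-1/2}).$$
Insert this in (4.5), and use (3.1) and (4.3). With $c_3=\int(a-b)(1-a)\,da$,
$$I(f,\psi_m)=c_3\big(\Phi_*(t+h)-\Phi_*(t)\big)+O(m^{-3/2}+ht^{-1/2}).$$
The main terms telescope, and the remainders have a bounded sum. ∎

**Proof of Theorem 3.1.** We may assume $t_0<T_0/2$ and $h\le T_0/4$. Put $\bar\psi_m=\psi_m-\langle\mu_h,\varphi\rangle$ and $s_m=T-(m+1)h$. Telescoping gives
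$$\mathbb E\varphi(Z_N)-\mathbb E\varphi(Z(T))=\sum_{m<N}\big(\langle\rho(s_m),\mathcal P\bar\psi_m\rangle-\langle\rho(s_m+h),\bar\psi_m\rangle\big).$$
Split $\rho=\sigma+f$ as in Proposition 2.1, and let $\mathcal S=hS+\frac12h^2(\mathsf L+\partial_t)S$, evaluated at $s_m$.

By Taylor's formula in time and Lemmas 4.2 and 4.4, the contribution of $f$ to the $m$th term is
$$h^2I(f(s_m),\psi_m)+\langle\mathcal S,\bar\psi_m\rangle+O(h^3e^{-\lambda mh}).$$

The terms involving $\sigma$ and $\mathcal S$ vanish unless $s_m\le T_0/4$, and in that case $mh>t_0$. A fixed neighbourhood of $K$ consists of $r$-safe points for some fixed $r$. On it, Lemma 4.3 gives $\bar\psi_m=\psi^\sharp+O(h^3e^{-\lambda mh})$. A step from $K$ leaves this neighbourhood with probability $O(h^\ell)$ for every $\ell$. Taylor expansion of the free symmetric scheme therefore gives, on $K$,
$$\mathcal P\bar\psi_m=\big(1+h\mathsf L^*+\tfrac12h^2\mathsf L^{*2}\big)\psi^\sharp+O(h^3e^{-\lambda mh}).$$
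Expand $\langle\sigma(s_m+h),\psi^\sharp\rangle$ using $\partial_t\sigma=\mathsf L\sigma+S$, with the operators $\mathsf L$ moved onto $\psi^\sharp$. The contribution of $\sigma$ is then $-\langle\mathcal S,\bar\psi_m\rangle+O(h^3e^{-\lambda mh})$.

The source terms cancel. Summing over $m$,
$$\mathbb E\varphi(Z_N)-\mathbb E\varphi(Z(T))=h^2\sum_{m<N}I(f(s_m),\psi_m)+O(h^2).$$
The indices $m<m_*$ contribute $O(h^2)$. So do those with $mh>t_0$, by Lemma 4.5.

The functions $(f(s_m)-f(T))/((m+1)h)$ are uniformly regular. By (4.9), replacing $f(s_m)$ by $f(T)=\rho(T)$ in the remaining terms costs at most $Ch^2\sum h(mh)^{-1/2}=O(h^2)$. Hence, uniformly in $T\ge T_0$ and $\|\varphi\|_k\le1$,
$$\mathbb E\varphi(Z_N)-\mathbb E\varphi(Z(T))=h^2\!\!\sum_{m_*\le m\le t_0/h}\!\!I(\rho(T),\psi_m)+O(h^2).\tag{4.11}$$

It remains to bound the sum.

- In case (a), each term is $O(h(1+\|\nabla\varphi\|_k))$ by (4.9) and (4.3).
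- Case (b) is Lemma 4.6.
- In case (c), the sum is at most $C\sum_m\min(1,h^{-1/2}m^{-3/2})\le Ch^{-1/3}$.
- In case (d), $\Gamma_{\rho(T)}=0$. ∎

### 4.2 Proof of Theorem 3.2

Since $\mathsf L\rho_\infty=0$, Lemmas 4.2 and 4.4 give
$$\langle\mu_h,\varphi\rangle-\bar\varphi=\sum_{m\ge0}\langle\rho_\infty,\mathcal P\bar\psi_m-\bar\psi_m\rangle=h^2\sum_{m\ge0}I(\rho_\infty,\psi_m)+O(h^2).\tag{4.12}$$
By Lemma 4.5, this has the form (4.11) with $\rho_\infty$ in place of $\rho(T)$. The same four estimates apply. Lemma 4.2 supplies the exponential term. ∎

### 4.3 Proof of Theorem 3.3

The leading error comes from collisions in the last $O(h^{-1/3})$ steps. Over so short a time the chain is asymptotically Gaussian, and the error density can be computed.

Let $f$ be $\rho(T)$ or $\rho_\infty$, and write $\Gamma=\Gamma_f$. Fix $L>1$. By (4.9), the indices $m>Lh^{-1/3}$ contribute at most $C(L^{-1/2}h^{5/3}+h^2)$ to (4.11) or (4.12), uniformly over $|\varphi|\le1$.

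Parametrize the remaining pairs $(m,s)$ by the total flight time
$$\tau=h(m+1-a(s))=h^{2/3}u .$$
Let $\Pi_{q,p,u}$ be the final law of a chain that starts from $(q,p)$ at stage $s$, finishes that step, and takes $m$ more. Then $a-b=\kappa(h^{-1/3}u)$. The error measure divided by $h^{5/3}$ is therefore within $CL^{-1/2}+o(1)$, in total variation, of
$$\nu_h=\int_0^L\!\int_{\Sigma^-}\kappa(h^{-1/3}u)\,H(q,p,u)\,\Pi_{q,p,u}\,du,\qquad H=\Gamma .$$
We claim that
$$\|\nu_h\|_{\rm TV}\longrightarrow\int_0^L\!\int_{\Sigma^-}|H|\ \omega\Big(\sqrt{2\gamma u^3/(3\beta w^2)}\Big)\,du.\tag{4.13}$$

The $\Pi_{q,p,u}$ are probability measures. So we may approximate first $H$ and then $\kappa$ in $L^1$, changing $\omega$ along with $\kappa$. It suffices to treat $H\in C_c(\Sigma^-\times(0,L))$ and continuous periodic $\kappa$.

On the support of $H$ we have $m\to\infty$ and $\tau\to0$. Nearby points of $\bar\Omega$ are $r$-safe for a fixed $r$. By (4.4), the probability of a further collision tends to zero. The initial partial step deviates from straight flight by $o(1)$ in probability, after scaling by $\mathsf D^{-1}$.

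By Lemma 4.1, the scaled deviation of the endpoint from $(q+\tau p,p)$ equals $\mathsf D^{-1}\mathsf M\xi$ plus a term that tends to zero in $C^1$ as a function of $\zeta$. A change of variables and Scheffé's lemma show that $\Pi_{q,p,u}$ is within $o(1)$, in total variation, of the law of
$$(q+\tau p+\tau^{3/2}\xi_1,\ p+\tau^{1/2}\xi_2),\qquad(\xi_1,\xi_2)\sim N(0,\mathsf C).$$

Fix $(\xi_1,\xi_2)$. Write this point as $(q'+\tau'p',p')$, with $(q',p')\in\Sigma^-$ and $\tau'=h^{2/3}u'$. Over compact subsets of $\Sigma^-$ and for small $\tau'$, these are smooth injective coordinates, so they preserve total variation norms. We have
$$p'=p+\tau^{1/2}\xi_2,\qquad q'+(\tau'-\tau)p'=q+\tau^{3/2}(\xi_1-\xi_2).$$
By the implicit function theorem, $(q,p,u)\mapsto(q',p',u')$ tends to the identity in $C^1$ near the support of $H$. Taking the normal component of the second identity gives
$$h^{-1/3}u=h^{-1/3}u'+u^{3/2}\,\frac{n\cdot(\xi_1-\xi_2)}{w}+o(1).$$

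Change variables, and then average over $(\xi_1,\xi_2)$ by dominated convergence. Up to $o(1)$ in $L^1$, and dropping primes, $\nu_h$ has density
$$H(q,p,u)\ \mathbb E\,\kappa\Big(h^{-1/3}u+u^{3/2}\,\frac{n\cdot(\xi_1-\xi_2)}w\Big)$$
in these coordinates. The variance of $n\cdot(\xi_1-\xi_2)$ is $2\gamma/(3\beta)$. Averaging the absolute value over the fast periodic variable proves (4.13).

Finally, let $L\to\infty$ and rescale $u$. The limit is
$$K_*\Big(\frac{3\beta}{2\gamma}\Big)^{1/3}\int_{\Sigma^-}|\Gamma|\,w^{2/3}=\mathcal J(f).\qquad∎$$

## 5. Conclusions

For smooth potentials in smooth bounded connected domains, the symmetric splittings of [14] with Gaussian increments have weak order two. This holds uniformly away from the initial time and at equilibrium. Their position marginals are second-order accurate in total variation. A normal force at the wall lowers the total variation order of the stationary joint law to exactly $5/3$.

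The constants in our upper bounds are not explicit in the dimension or the geometry. We have not treated corners or unbounded domains. Nor have we treated the general drifts and discrete increments allowed in the conditional first-order theory of [14].

## Appendix A. Regularity of the density

We need an integrated counterpart of the pointwise theory in [16]. The proof uses the mirror extension (see [7, 17]), a form of the averaging estimate [4], and the classical commutator bootstrap [12]. A lifting at the boundary then gives the normal derivatives.

**Lemma A.1.** *Let $S\in C_c^\infty(\mathbb R\times\Omega)$ vanish for $t\le0$. Then $(\partial_t-\mathsf L)f=S$ has a solution that vanishes for $t\le0$ and satisfies $|f|\le C\rho_\infty$. For each $j$, the family $\{\partial_t^jf(t):t\in\mathbb R\}$ is uniformly regular.*

*Proof.* Put $\nu=\gamma/\beta$.

**Step 1: a weak solution.** Consider the Hilbert space of functions $u$ on $(0,\infty)\times\Omega$ with $u,\nabla_pu\in L^2(\rho_\infty\,dz\,dt)$. As test functions take $\phi\in C_c^\infty([0,\infty)\times\bar\Omega)$ with $[\phi]=0$. The form
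$$\iint\Big(u\,(\phi-\partial_t\phi+\mathsf A\phi+\mathsf B\phi)+\nu\nabla_pu\cdot\nabla_p\phi\Big)\rho_\infty$$
is continuous in $u$. It is coercive on test functions, since the boundary flux of $\phi^2\rho_\infty$ cancels.

Under these two conditions, Lions' lemma [15] represents every bounded linear functional of $\phi$ by some $u$. Apply it to $\iint e^{-t}S\phi$. Then $f=e^t\rho_\infty u$, extended by zero to $t<0$, is a weak solution. Both $f$ and $\nabla_pf$ lie in $L^2$ with every polynomial weight, locally in time.

**Step 2: charts.** Near the boundary use normal coordinates $q=\Theta(x)$, $x=(x',x_d)$, with $x_d=\delta(q)$, and put $p=D\Theta(x)v$. Choose these charts disjoint from the support of $S$. With $\mathsf T=\partial_t+v\cdot\nabla_x$, the transformed solution $F$ satisfies
$$\mathsf TF-\nabla_v\cdot(\mathsf a\nabla_vF)=\nabla_v\cdot(\mathsf bF)+\mathsf cF.\tag{A.1}$$
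Here $\mathsf a=\nu(D\Theta^\top D\Theta)^{-1}$ is block diagonal with $\mathsf a_{dd}=\nu$. The coefficients $\mathsf b,\mathsf c$ are smooth in $x$ and polynomial in $v$.

Extend $F$ evenly under $\mathcal R:(x_d,v_d)\mapsto(-x_d,-v_d)$. For any test function $\phi$ in the doubled chart, $(\phi+\phi\circ\mathcal R)/(\det D\Theta)^2$ is admissible in Step 1. Hence (A.1) holds across $x_d=0$ with reflected coefficients. These may jump at $x_d=0$, but they are smooth in $y=(t,x',v')$. Extend $\mathsf a$ outside the chart, keeping it uniformly elliptic with bounded $y$-derivatives.

In interior charts we keep the original variables and the source $S$, and let $y$ comprise all variables.

**Step 3: derivatives in $y$.** Let $\Lambda=(1-\Delta_y)^{1/2}$. Suppose that
$$\mathsf TH-\nabla_v\cdot(\mathsf a\nabla_vH)=H_0+\nabla_v\cdot H_1,\qquad\langle v\rangle H,\ \nabla_vH,\ H_0,\ H_1\in L^2.\tag{A.2}$$
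We claim that, in $L^2$ norms,
$$\|\nabla_vH\|+\|\Lambda^{1/12}H\|\le C(\|\langle v\rangle H\|+\|H_0\|+\|H_1\|).\tag{A.3}$$
Mollification in $(t,x)$ gives $\langle\mathsf TH,H\rangle=0$, and this bounds $\nabla_vH$.

For the second term, absorb $\mathsf a\nabla_vH$ into $H_1$ and take the Fourier transform in $(t,x)$. Fix a frequency $(\varpi_0,\varpi)$ of large modulus $K$, and put $\mathsf s=\varpi_0+v\cdot\varpi$. Let $\mathcal N$ be the sum of the $L^2_v$ norms of $\langle v\rangle\hat H,\nabla_v\hat H,\hat H_0,\hat H_1$. Testing with $\overline{\hat H}\,\mathsf s/(K^{4/3}+\mathsf s^2)$ gives
$$\int_{|\mathsf s|>K^{2/3}}|\hat H|^2\,dv\le CK^{-1/3}\mathcal N^2 .$$
If $|\varpi|\ge K^{5/6}$, the remaining set is a slab of width at most $2K^{-1/6}$. Otherwise it lies in $\{|v|\ge cK^{1/6}\}$. The one-dimensional Sobolev inequality in the first case, and the weight in the second, bound its contribution by $CK^{-1/6}\mathcal N^2$. This proves (A.3).

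Now let $H=\chi(t,x)\langle v\rangle^\ell F$, with $\chi$ a cutoff. It satisfies (A.2). Apart from the smooth source, $H_0$ and $H_1$ are products of $F$ with localized coefficients that are smooth in $y$ and of polynomial growth.

Suppose that $\Lambda^sH$ and $\Lambda^{s-1}\nabla_vH$ belong to $L^2$ for all $\chi,\ell$. This holds for $s=0$. Apply $\Lambda_\epsilon^s=\Lambda^s(1+\epsilon\Lambda)^{-1}$ to (A.2). Uniformly in $\epsilon$, the commutator $[\Lambda_\epsilon^s,\mathsf T]$ has order $s$ in $y$, and $[\Lambda_\epsilon^s,\mathsf a]$ has order $s-1$. Using (A.3) and letting $\epsilon\to0$ gives the hypothesis for $s+1/12$.

Thus all $y$-derivatives of $F$ and $\nabla_vF$ belong to $L^2$, locally in $(t,x)$ and with every weight. In interior charts this gives smoothness and (R1).

**Step 4: normal derivatives.** Let $(\xi,\eta)$ be dual to $(x_d,v_d)$, and put $M=1+|\xi|^{1/3}+|\eta|$. Let $\mathcal H^s$ have norm $\|M^s\hat H\|_{L^2}$, with $y$ as a parameter. Let $\mathcal H_+^s$ be the space of restrictions to $x_d>0$.

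The space $\mathcal H^s$ is the intersection of the Sobolev spaces of order $s/3$ in $x_d$ and of order $s$ in $v_d$. This gives three standard facts.

- For $s>3/2$, the trace at $x_d=0$ lies in $H_{v_d}^{s-3/2}$.
- The $\mathcal R$-even extension of $E\in\mathcal H_+^s$ lies in $\mathcal H^s$ if $0\le s<3/2$. The same holds for $3/2<s<9/2$ if the trace of $E$ is even in $v_d$.
- For $s>2$, elements of $\mathcal H^s$ are bounded and continuous with values in $L_y^2$, since $M^{-s}\in L^2(\mathbb R^2)$.

Put $\mathsf K=v_d\partial_{x_d}-\nu\partial_{v_d}^2+1$. In the whole space, for $s\ge0$,
$$H\in L^2,\quad\mathsf KH=E\in\mathcal H^s\quad\Longrightarrow\quad\|H\|_{\mathcal H^{s+2}}\le C\|E\|_{\mathcal H^s}.\tag{A.4}$$
Indeed, solving the transformed equation gives
$$\hat H(\xi,\eta)=\int_0^\infty e^{-r-\nu\int_0^r(\eta+r'\xi)^2dr'}\,\hat E(\xi,\eta+r\xi)\,dr .$$
Let $M'=M(\xi,\eta+r\xi)$ and $\bar M=\max(M,M')$. The exponential is at most $Ce^{-cr\bar M^2}$, and $\bar M\le(1+r\bar M^2)\min(M,M')$. After multiplication by $M^{s+2}M'^{-s}$, the exponential is therefore bounded by both $CM^2e^{-crM^2}$ and $CM'^2e^{-crM'^2}$. Schur's test proves (A.4).

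Next suppose that $H\in L^2$ and $E=\mathsf KH\in L^2$ are $\mathcal R$-even. We claim that
$$E\in\mathcal H_+^s\quad\Longrightarrow\quad H\in\mathcal H_+^{s+2},\qquad s\in[0,\tfrac32)\cup(2,\tfrac92).\tag{A.5}$$
For $s<3/2$ this follows directly from (A.4).

For $s>2$, let $e$ be the odd part in $v_d$ of the trace of $E$. Define $\hat g(\eta)=i\int_\eta^\infty\hat e$. Then $\hat g$ is even and $v_dg=e$. Since $s-3/2>1/2$, Hardy's inequality gives
$$\|\langle\eta\rangle^{s-5/2}\hat g\|\le C\|\langle\eta\rangle^{s-3/2}\hat e\| .$$
Choose $\phi\in C_c^\infty(\mathbb R)$ equal to one near zero. Let $H_*$ have partial Fourier transform $x_d\,\phi(x_d\langle\eta\rangle^3)\hat g(\eta)$ in $v_d$.

By scaling, for $\phi_1\in C_c^\infty$, the function with partial transform $\phi_1(x_d\langle\eta\rangle^3)e_1(\eta)$ has $\mathcal H^s$ norm at most $C\|\langle\eta\rangle^{s-3/2}e_1\|$. Applied at order $s+2$, this gives $H_*\in\mathcal H^{s+2}$. Since $i\partial_\eta\hat g=\hat e$, the function $\mathsf KH_*$ is a sum of such terms with $|e_1|\le C(|\hat e|+\langle\eta\rangle^{-1}|\hat g|)$. Hence $\mathsf KH_*\in\mathcal H^s$.

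The traces of $H_*$ and $\mathsf KH_*$ are $0$ and $e$. Restrict $H_*$ to $x_d>0$ and extend it evenly. Its zero trace means that applying $\mathsf K$ creates no boundary term. Now $\mathsf K(H-H_*)$ has even trace, so it lies in $\mathcal H^s$. Then (A.4) proves (A.5).

Apply this to $H=\chi\langle v\rangle^\ell\partial_y^\alpha F$, with $\chi$ even in $x_d$. By (A.1), $\mathsf KH$ is a finite sum of localized, polynomially weighted $y$-derivatives of $F$ and $\partial_{v_d}F$. Its coefficients are smooth on $x_d\ge0$. Step 3 gives $\mathsf KH\in L^2$. If all such $H$ belong to $\mathcal H_+^{s+1}$, then all $\mathsf KH$ belong to $\mathcal H_+^s$. Using (A.5) successively with $s=0,1,\frac54,\frac94,\frac{13}4,\frac{17}4$, we obtain
$$\chi\langle v\rangle^\ell\partial_y^\alpha F\in\mathcal H_+^{25/4}\qquad\text{for all }\chi,\ell,\alpha.\tag{A.6}$$

**Step 5: words.** Let $\mathcal D_j$ consist of finite sums of operators $c\,\partial_{x_d}^i\partial_{v_d}^l\partial_y^\alpha$ with $3i+l\le j$, where $c$ is smooth in $x$ and polynomial in $v$. By (A.6), the functions in $\mathcal D_6F$ lie in $L^2$ with every weight. Those in $\mathcal D_4F$ are continuous up to the boundary and rapidly decreasing. Since $t$ is among the variables $y$, these bounds hold at each time and for all time derivatives.

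We have $\nabla_p,\mathsf B\in\mathcal D_1$, $\mathsf O\in\mathcal D_2$ and $\nabla_q\in\mathcal D_3$. Also $\mathsf A+v_d\partial_{x_d}\in\mathcal D_1$ and $[v_d\partial_{x_d},\mathcal D_j]\subset\mathcal D_{j+2}$. The equation gives $v_d\partial_{x_d}F\in\mathcal D_2F$. So each of $\mathsf A,\mathsf B,\mathsf O$ maps $\mathcal D_jF$ into $\mathcal D_{j+2}F$. This proves (R2) and (R3), locally uniformly in time.

Equation (A.1) holds across $x_d=0$, so $v_d$ times the jump of $F$ vanishes. Thus $[f]=0$, and then $[\mathsf Lf]=[\partial_tf]=0$.

**Step 6: uniformity in time.** Choose $C_0,T_1$ with $|S|\le C_0\rho_\infty\mathbf 1_{[0,T_1]}$. The function $g=\pm f-C_0\min(t,T_1)\rho_\infty$ satisfies $(\partial_t-\mathsf L)g\le0$, $[g]=0$ and $g(0)=0$. Integration by parts gives $\frac d{dt}\int g_+^2\le\gamma d\int g_+^2$. Hence $|f|\le C_0T_1\rho_\infty$.

The estimates in Steps 3–5 are invariant under time translation. Each uses only derivatives of $S$ and weighted $L^2$ norms of $f$ on a bounded time window. They are therefore uniform in time. ∎

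**Proof of Proposition 2.1.** Let $\rho^0(t)$ be the law of the Langevin diffusion in $\mathbb R^{2d}$ started from $z_0$, extended by zero to $t<0$. It satisfies $(\partial_t-\mathsf L)\rho^0=\delta_{(0,z_0)}$. By Hörmander's theorem [11], it is smooth away from $(0,z_0)$.

Choose a smooth cutoff $0\le\chi\le1$, supported in $(-T_0/4,T_0/4)\times K$ and equal to one near $(0,z_0)$. Put $\sigma=\chi\rho^0$ and $S=[\partial_t-\mathsf L,\chi]\rho^0$. The function $S$ is smooth. Let $f$ be given by Lemma A.1 with source $-S$. It remains to identify $\sigma+f$ with the law of $Z$.

Let $\phi\in C_c^\infty((0,T)\times\Omega)$. Apply Lemma A.1 with source $\rho_\infty\phi(T-t,q,-p)$, and call the solution $\tilde f$. Then
$$u(t,q,p)=(\tilde f/\rho_\infty)(T-t,q,-p)$$
is a bounded classical solution of $(\partial_t+\mathsf L^*)u=-\phi$, with $[u]=0$ and $u(T)=0$. Itô's formula between collisions gives
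$$u(0,z_0)=\mathbb E\int_0^T\phi(t,Z(t))\,dt.$$

Integration by parts with a radial cutoff in $p$ gives $u(0,z_0)=\int_0^T\langle\sigma+f,\phi\rangle\,dt$. Here the boundary flux of $fu$ cancels. The cutoff can be removed because $fu$ and $f\nabla_pu$ decrease rapidly, as $|f|\le C\rho_\infty$.

By right-continuity in time, $\sigma(t)+f(t)$ agrees with $\operatorname{Law}Z(t)$ on $\Omega$ for every $t$. Integrating the two equations shows that its total mass is one. So the law has no mass on the boundary, and the two measures are equal. ∎
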